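# Exact Posterior Contraction Rates for Multivariate Varying-Coefficient BART with Graphical Horseshoe Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions with many correlated outcomes often require both context-dependent covariate effects and a sparse graph of residual dependence. Ghosh and Deshpande (2026) model both with `multiVCBART` and give a posterior contraction rate that loses a logarithmic factor. Their theorem uses a prior tuned to the true sparsity, together with restricted eigenvalue, $\beta$-min and design regularity conditions. We remove these requirements and sharpen the rate. When each of the $M$ trees in an ensemble has its own leaf scale, a dyadic version of the prior replaces $\log n$ by its $M$-fold iterate. A matching posterior lower bound shows that this factor is exact for every fixed $M$. With $\log^* n$ trees the posterior attains the joint minimax rate for the mean and the precision matrix, which we determine up to constants. We also prove contraction, with a logarithmic loss, for the untruncated default prior used in practice.

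## 1 Introduction

A study of drug sensitivity may record several responses for each cell line, many molecular covariates, and variables such as tissue type that alter the effects of those covariates. A natural model is

$$
\boldsymbol y_i\mid \boldsymbol x_i,\boldsymbol z_i\ \overset{\rm ind}{\sim}\ \mathcal N_q\big(\boldsymbol B(\boldsymbol x_i)^\top \boldsymbol z_i,\ \Omega^{-1}\big),\qquad i=1,\dots,n. \tag{1}
$$

Here $\boldsymbol z_i\in\mathbb R^p$ holds the covariates, $\boldsymbol x_i\in[0,1]^d$ holds the effect modifiers, and $\boldsymbol B(\cdot)$ is a $p\times q$ matrix of functions.

Ghosh and Deshpande (2026), henceforth GD, represent each entry of $\boldsymbol B$ by Bayesian additive regression trees (BART; Chipman et al., 2010). They shrink the leaves with a horseshoe prior (Carvalho et al., 2010) and give $\Omega$ a graphical horseshoe prior (Li et al., 2019). Their Theorem 1 states Hellinger contraction at a rate of order

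$$
(\varepsilon_n^\dagger)^2=(\log n)\sum_{u\in S}n^{-\frac{2\alpha_u}{2\alpha_u+d_u}}+\frac1n\sum_{r}s_r\log\frac{ep}{s_r}+\frac1n\sum_k \deg_k\log\frac{eq}{\deg_k}. \tag{2}
$$

The set $S$ indexes the active coefficient functions, which have smoothness $\alpha_u$ and intrinsic dimension $d_u$. Outcome $r$ has $s_r$ active functions, and the $\deg_k$ are the degrees of the true residual graph.

This leaves three questions. Is the logarithm needed? Can the posterior adapt when the prior does not know the true sparsity? What is the joint minimax rate? GD pose the last as an open problem.

### 1.1 Related work

Contraction theory for scalar BART was developed by Ročková and van der Pas (2020), Ročková and Saha (2019), and Linero and Yang (2018). Jeong and Ročková (2023) obtain a squared smoothing rate of order $(\log n/n)^{2\alpha/(2\alpha+d)}$. Castillo and Ročková (2021) show that Bayesian CART has an unavoidable logarithmic loss in supremum norm.

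For sparse varying coefficients with one outcome, Ghosh, Bhogale and Deshpande (2025) give upper and lower bounds on the squared rate that differ by $\log n$. Klopp and Pensky (2015) give earlier minimax bounds. Joint estimation of a linear mean and residual dependence is studied by Ning et al. (2020) and Shen and Deshpande (2022). Sagar et al. (2021) prove contraction for the graphical horseshoe without a regression component.

Several ingredients of our priors have precedents. Very small global scales are used by Song and Liang (2023). Tree-specific scales appear in Jacobs et al. (2025) and Aguilar et al. (2026). Gao and Zhou (2016) remove logarithmic factors for series priors by giving each block of coefficients its own scale. Our construction uses that principle with only $M$ scales, attached to random partitions.

### 1.2 Our contributions

Theorem 1 is a non-asymptotic posterior risk bound for three priors, none of which depends on the truth. It needs no restricted eigenvalue, $\beta$-min or k-d regularity condition, and no lower bound on the growth of $p$ or $q$.

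1. For GD's default prior, which their theorem does not cover, it gives contraction with a logarithmic loss.
2. After recalibrating only the two global scales, it replaces the factor $\log n$ in (2) by $(\log n)^{2\alpha_u/(2\alpha_u+d_u)}$.
3. For a multiscale prior with $M$ trees, it replaces that factor by $(\log^{(M)}n)^{2\alpha_u/(2\alpha_u+d_u)}$, where $\log^{(M)}$ is the $M$-fold logarithm.

Theorem 2 shows that the factors in items 2 and 3 are exact. Theorem 3 and Corollary 1 identify the joint minimax rate and show that the multiscale posterior attains it.

Section 2 specifies the model, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Materials contain the proofs.

## 2 Multivariate varying-coefficient BART

Index the entries of $\boldsymbol B$ by $u=(j,r)$. Each is a sum of $M$ trees,

$$
B_u(\boldsymbol x)=\sum_{t=1}^M\ \sum_{A\text{ leaf of tree }t}\mu_{utA}\,\mathbb 1\{\boldsymbol x\in A\}.
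$$

Write $T_u$ for the structure of the ensemble, meaning its tree shapes and splitting rules, and $k(T_u)$ for its total number of splits.

### 2.1 Prior specification on $(\boldsymbol B,\Omega)$

We first recall GD's prior.

**Prior on $\boldsymbol B$.** A node at depth $h$ splits with probability $\gamma^h$, where $0<\gamma<1/2$. Its split variable is drawn from $\boldsymbol\pi_u\sim\mathrm{Dirichlet}(\theta_u/d,\dots,\theta_u/d)$, with $\theta_u/(\theta_u+d)\sim\mathrm{Beta}(1,1/2)$. Its cutpoint is uniform over the available candidates. We take these to be the multiples of $2^{-\lceil\log_2n\rceil}$ in the closed range of the node, and allow empty leaves. There are at most $2n$ candidates. The leaves satisfy

$$
\mu_{utA}\sim\mathcal N(0,\tau_B^2\lambda_u^2/M),\qquad \lambda_u\sim\mathcal C^+(0,1),\qquad \tau_B\sim\mathcal C^+(0,\sigma_B).
$$

The ensembles are independent given $\tau_B$.

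**Prior on $\Omega$.** The diagonal entries are independent $\mathrm{Gamma}(a_0,b_0)$ variables. For each off-diagonal pair $e$,

$$
\omega_e\sim\mathcal N(0,\tau_\Omega^2\lambda_e^2),\qquad \lambda_e\sim\mathcal C^+(0,1),\qquad \tau_\Omega\sim\mathcal C^+(0,\sigma_\Omega).
$$

Let $\widetilde\Pi$ be the product of these two hierarchies. The prior $\Pi$ is $\widetilde\Pi$ conditioned on $\Omega\succ0$.

## 3 Theoretical results

### 3.1 Notations and Definitions

Let $n\ge3$ and $N=npqd$. Let $\boldsymbol Y$ and $\eta$ be the $n\times q$ matrices with rows $\boldsymbol y_i^\top$ and $\boldsymbol z_i^\top\boldsymbol B(\boldsymbol x_i)$. Put $\Theta=(\eta,\Omega)$ and $\Sigma=\Omega^{-1}$, and mark true values by a subscript $0$. Unmarked norms are Euclidean or Frobenius. Our loss is

$$
\mathcal L(\Theta)=n^{-1}\|\eta-\eta_0\|^2+\|\Omega-\Omega_0\|^2 .
$$

GD use the average $H^2(\Theta,\Theta_0)$ of the squared Hellinger distances between the laws of the $\boldsymbol y_i$. Under A3 below, $H^2\lesssim 1\wedge\mathcal L$; see (S4).

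Let $w_M(n)$ be the least integer $w\ge1$ such that $M$ applications of $v\mapsto2^v$ to $w$ give at least $n$. For fixed $M$ we have $w_M(n)\asymp\log^{(M)}n$ as $n\to\infty$. Let $\log^*n$ be the least $M$ with $w_M(n)=1$. It is at most $5$ for $n\le2^{65536}$.

### Model Assumptions

**A1 (Smoothness and sparsity).** The function $B_{0,u}$ vanishes for $u$ outside a set $S$ of size $S_B$. For $u\in S$ there are $\alpha_u\in(0,1]$ and a set $J_u$ of $d_u$ modifiers such that

$$
|B_{0,u}|\le K,\qquad |B_{0,u}(\boldsymbol x)-B_{0,u}(\boldsymbol x')|\le K\max_{k\in J_u}|x_k-x_k'|^{\alpha_u}.
$$

Constant functions have $d_u=0$. Write $S_r=\{j:(j,r)\in S\}$ and $s_r=|S_r|$.

**A2 (Bounded design).** The design is deterministic or random, with $|z_{ij}|\le D$. Let $\Lambda\ge1$ satisfy $\mathbb E[\boldsymbol z_{i,S_r}\boldsymbol z_{i,S_r}^\top\mid\boldsymbol x_i]\preceq\Lambda I$ for all $i$ and $r$.

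**A3 (True precision).** The eigenvalues of $\Omega_0$ lie in $[1/b,b]$, and its graph has at most $s_q$ edges.

Every bounded design satisfies A2 with $\Lambda=1\vee D^2\max_rs_r$. Random designs with bounded conditional second-moment matrices have $\Lambda=O(1)$, however large the $s_r$ are.

Some such factor is necessary. If all $z_{ij}=1$, a sum of $s$ functions of the same $d_0$ modifiers ranges over a Hölder ball of radius $sK$. The classical minimax risk for that ball scales as $s^{2d_0/(2\alpha+d_0)}$, which grows faster than $s$ when $d_0>2\alpha$. The restriction $\alpha_u\le1$ is also needed for the step-function approximation that GD use.

### Prior Assumptions

We study three alternative configurations. The local scales are never truncated.

**P1 (Default).** The prior is that of Section 2.1, with fixed $M$, $\sigma_B$ and $\sigma_\Omega$. Set $w=\log(nd)$ and $\zeta=0$.

**P2 (Calibrated).** Fix $M$ and $\delta\in(0,1]$. Nodes split with probability $a\gamma^h$ for some $a\in[1/(nd),1]$. Set $w=\log(nd)$ and $\zeta=a(nd)^\delta$. Take

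$$
\sigma_B=N^{-3}e^{-\zeta},\qquad \sigma_\Omega=(nq)^{-3}, \tag{3}
$$

and truncate $\tau_B$ to $[0,\sigma_B]$ and $\tau_\Omega$ to $[0,\sigma_\Omega]$. The choice $a=1$ leaves GD's tree prior unchanged. The choice $a=(nd)^{-\delta}$ gives $\zeta=1$.

**P3 (Multiscale).** Let $M\ge1$ be arbitrary, and set $w=w_M(n)$ and $\zeta=M\log n$. Use the truncated global scales of P2 with this $\zeta$. Each ensemble draws a nonempty set $J$ of modifiers with probability proportional to $(2d)^{-2|J|}$; we include $J$ in $T_u$. Each node splits with probability $1/(8|J|)$, on a uniformly chosen variable in $J$, at the midpoint of its range. Finally,

$$
\mu_{utA}\sim\mathcal N(0,\tau_B^2\lambda_u^2\psi_{ut}^2/M),\qquad \psi_{ut}\overset{\rm iid}\sim\mathrm{Uniform}(0,1).
$$

For each configuration, define

$$
\varepsilon_n^2=\sum_{u\in S}\Lambda^{\frac{d_u}{2\alpha_u+d_u}}\Big(\frac wn\Big)^{\frac{2\alpha_u}{2\alpha_u+d_u}}+\frac{(S_B+1)(\log N+\zeta)+q+s_q\log n}{n}. \tag{4}
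$$

Constants $c,C$ may change from line to line. They depend only on $K,D,b$ and the fixed hyperparameters. Under P3 they also depend on an upper bound for the $d_u$, but not on $M$.

### Sieve construction

We measure complexity by the distance to subspaces with short descriptions. Give a structure $T$ the length

$$
\ell(T)=\log(pq)+M+\begin{cases}k(T)\log(16nd)&\text{under P1 and P2},\\ |J|\log(2d)+k(T)\log(8|J|)&\text{under P3}.\end{cases}
$$

The number of trees with $k$ splits is at most $(8nd)^k$ in the first case, and at most $(4|J|)^k$ given $J$ in the second. Hence $\sum_Te^{-\ell(T)}\le1/(pq)$.

A *model* $m$ is a set of indices $u$, each with a structure $T_u$. Its length is $\ell(m)=\sum_{u\in m}\ell(T_u)$. Let $V_m\subset\mathbb R^{n\times q}$ be spanned by $\eta_0$ and all mean matrices obtainable by assigning leaf values to these structures.

For an edge set $F$, put $\ell(F)=|F|\log(eq^2)$. Let $U_F$ be spanned by $\Omega_0$ and the symmetric matrices supported on $F$ and the diagonal. Then

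$$
\dim V_m\le\ell(m)+1,\quad \dim U_F\le q+1+|F|,\quad \sum_me^{-\ell(m)}\le e,\quad\sum_Fe^{-\ell(F)}\le e. \tag{5}
$$

Define

$$
\mathcal K(\eta)=\min_m\{\ell(m)+\operatorname{dist}^2(\eta,V_m)\},\qquad \mathcal K(\Omega)=\min_F\{\ell(F)+n\operatorname{dist}^2(\Omega,U_F)\}.
$$

These quantities control testing without any bound on the amplitude of $\eta$ or the spectrum of $\Omega$.

**Proposition 1 (Tests Without Envelopes).** *Fix the design and assume A3. There are $c_1>0$ and $C_1\ge1$ such that, for $q\le R\le c_1n$, some event $\mathcal G$ satisfies $P_{\Theta_0}(\mathcal G^c)\le Ce^{-R}$ and has the following property. If*

$$
R\le y\le c_1n,\qquad\mathcal K(\eta)\le y,\qquad n\mathcal L(\Theta)>C_1\{y+\mathcal K(\Omega)\},
$$

*then $P_\Theta(\mathcal G)\le Ce^{-y}$.*

**Theorem 1 (Adaptive Full Posterior Contraction).** *Assume A1–A3 and $q\log n\le cn$, with $c$ sufficiently small. Put*

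$$
\bar\varepsilon_n^2=\begin{cases}\log(epq)\,\log(nd)\,\{\varepsilon_n^2+q\log n/n\}&\text{under P1},\\ \varepsilon_n^2&\text{under P2 or P3}.\end{cases}
$$

*Then*

$$
\mathbb E_0\int(1\wedge\mathcal L)\,d\Pi(\Theta\mid\boldsymbol Y)\le C\bar\varepsilon_n^2,
$$

*and the same bound holds with $H^2$ in place of $1\wedge\mathcal L$. If the design is deterministic and $\bar\varepsilon_n\le c$, then also $\mathbb E_0\Pi(\mathcal L>C\bar\varepsilon_n^2\mid\boldsymbol Y)\le C/n$.*

To compare with (2), suppose that $\Lambda=O(1)$, $\log d\lesssim\log n$, $S\ne\emptyset$ and all $d_u\ge1$. Take P2 or P3 with $\zeta\le n^{1/4}$; under P2 this is possible with $a=1$ and a small $\delta$. Each smoothing term in (4) is then smaller than its counterpart in (2) by a factor of order at least $(\log n)^{1/3}$. Each is also at least $n^{-2/3}$, so together they absorb $S_B(\log n+\zeta)/n$. The covariate selection terms therefore agree.

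For the graph term, $\sum_{kl\text{ edge}}\deg_k\deg_l\le2s_q^2$ when there are $s_q$ edges. Jensen's inequality gives

$$
s_q\log\frac{e^2q^2}{2s_q}\le\sum_k\deg_k\log\frac{eq}{\deg_k}\le2s_q\log(eq). \tag{6}
$$

GD assume $q\log n\lesssim n(\varepsilon_n^\dagger)^2\lesssim q^{2(1-c_0)}\log q$. This forces $\log n\lesssim\log q$ and makes (6) of order $s_q\log q$. Thus $\varepsilon_n\lesssim\varepsilon_n^\dagger$ in their regime, and $\varepsilon_n=o(\varepsilon_n^\dagger)$ whenever the smoothing term dominates (2).

Dropping k-d regularity matters. As written, GD's condition (A2c) bounds the empirical mass of every rectangle by a multiple of its volume, which fails for small rectangles around a design point. Our proofs use none of their intermediate results.

**Theorem 2 (The Logarithmic Factors Are Exact).** *Let $p=q=d=1$, $z_i=1$, $\Omega_0=1$ and $x_i=(i-\frac12)/n$, with $n$ a power of two. Fix $\alpha\in(0,1]$ and $M\ge1$. Use P1, P2 with $\zeta\le n^{1/4}$, or P3. There are $c_*>0$ and functions $B_0=B_{0,n}$ satisfying A1 with smoothness $\alpha$ such that*

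$$
\mathbb E_0\Pi\Big(n^{-1}\|\eta-\eta_0\|^2\le c_*(w/n)^{\frac{2\alpha}{2\alpha+1}}\Bigm|\boldsymbol Y\Big)\to0 .
$$

Under P3, each additional tree therefore applies exactly one more logarithm to the factor $w$.

We next define the minimax problem. Prescribe the numbers $s_r$, with $S_B\ge1$, and the pairs $(\alpha_u,d_u)$ for each outcome, with $1\le d_u=O(1)$. Prescribe also $s_q\le q^{2-c_0}$, where $c_0>0$ is fixed. Let $\mathcal P_n$ contain all parameters satisfying A1 and A3 with these values and $b=2$. The positions of the active covariates, modifiers and edges are unrestricted. Put

$$
(\varepsilon_n^*)^2=\sum_{u}n^{-\frac{2\alpha_u}{2\alpha_u+d_u}}+\frac{S_B\log p+q+s_q\log q}{n}.
$$

By (6), the degree-aware term in (2) has the same order as the last term here.

**Theorem 3 (Joint Minimax Lower Bound).** *Let the $\boldsymbol x_i$ be uniform on $[0,1]^d$ and the $z_{ij}$ uniform on $\{-1,1\}$, all independent. If $\varepsilon_n^*\to0$, then $\inf_{\widehat\Theta}\sup_{\mathcal P_n}\mathbb E_0H^2(\widehat\Theta,\Theta_0)\gtrsim(\varepsilon_n^*)^2$ for large $n$.*

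**Corollary 1 (Exact Minimax Contraction).** *In the setting of Theorem 3, suppose that $\log d\lesssim\log(np)$ and $q\log n=o(n)$. Under P3 with $\log^*n\le M\lesssim\log n$,*

$$
\sup_{\mathcal P_n}\mathbb E_0\int H^2\,d\Pi(\Theta\mid\boldsymbol Y)\ \asymp\ \inf_{\widehat\Theta}\sup_{\mathcal P_n}\mathbb E_0H^2(\widehat\Theta,\Theta_0)\ \asymp\ (\varepsilon_n^*)^2 .
$$

*The upper bound holds for every design satisfying A2 with $\Lambda=O(1)$.*

## 4 Discussion

A single fine tree pays a logarithm for each leaf, because each leaf value must be located accurately within a range of constant length. A coarser tree can first reduce that range. Repeating this step produces the iterated logarithm, and Theorem 2 shows that $M$ trees under P3 cannot do better.

The exact minimax result uses P3, which changes GD's splitting rules and leaf scales. For the unmodified prior P1, our bound has more logarithms than (2), and we do not claim that it is sharp. Our loss concerns $\eta$ and $\Omega$; recovering individual coefficient functions requires an identifiability condition. We have not studied MCMC mixing under the small global scales in (3).

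---

# Supplementary Materials

## S1 Proofs

We set $P_\Theta=0$ when $\Omega\not\succ0$. The posterior can then be computed from $\widetilde\Pi$, since the normalizing constant of $\Pi$ cancels. In Sections S1.1–S1.5 we condition on the design unless stated otherwise.

### S1.1 Auxiliary Lemmas

We use four standard facts.

- **(F1)** If $\xi$ has independent standard normal or Rademacher coordinates, then $\mathbb P(\|A\xi\|^2>2\|A\|^2+3\|A\|_{\rm op}^2y)\le e^{-y}$ (Hsu et al., 2012).
- **(F2)** If $q\le n/16$, the singular values of an $n\times q$ standard Gaussian matrix lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/32}$ (Davidson and Szarek, 2001).
- **(F3)** For independent standard normals, $\mathbb P(|\sum a_k(\xi_k^2-1)|>2\|a\|\sqrt y+2\|a\|_\infty y)\le2e^{-y}$ (Boucheron et al., 2013, Chapter 2).
- **(F4)** In Euclidean space, $\sum h_uv_u$ lies within $k^{-1/2}\sum|h_u|\|v_u\|$ of the span of at most $k$ of the $v_u$ (Maurey's lemma; Pisier, 1981).

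Under P1 and P2, with $a=1$ under P1, toss the splitting coin at every node of $M$ infinite binary trees. The number of successes is at least $k(T)$, so

$$
\mathbb E\,x^{k(T)}\le\prod_{h\ge0}(1+xa\gamma^h)^{M2^h}\le\exp\{Max/(1-2\gamma)\},\qquad x\ge1. \tag{S1}
$$

**Lemma S1.** *Let $\boldsymbol E$ have $n$ independent $\mathcal N_q(0,\Sigma)$ rows, with $\|\Sigma\|_{\rm op}\le b$. For symmetric $A$ and $y>0$,*

$$
\mathbb P\big(|\langle A,\boldsymbol E^\top\boldsymbol E-n\Sigma\rangle|>8b\|A\|\sqrt{ny},\ \|\boldsymbol E\|_{\rm op}^2\le4bn\big)\le2e^{-y}.
$$

*Proof.* Take $\|A\|=1$. Write $A=A_1+A_2$, where $A_1$ keeps the eigenvalues of modulus above $\sqrt{n/y}$. The nuclear norm of $A_1$ is at most $\sqrt{y/n}$, so $A_1$ contributes at most $4b\sqrt{ny}$ when $\|\boldsymbol E\|_{\rm op}^2\le4bn$. Diagonalizing $\Sigma^{1/2}A_2\Sigma^{1/2}$ and applying (F3) bounds the contribution of $A_2$ by $4b\sqrt{ny}$, except with probability $2e^{-y}$. ∎

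**Lemma S2.** *Let $X_k=\rho_k\lambda_k$ be a finite adapted sequence, where $\rho_k\ge0$ is predictable and $\lambda_k\sim\mathcal C^+(0,1)$ is independent of the past. For $v\ge1$, with probability at least $1-e^{-y}$,*

$$
\sum_k(1\wedge X_k^2)\le12v\big(\#\{k:X_k\ge v\}+y\big).
$$

*Proof.* Condition on the past. The density of $\lambda$ is at most $2/(\pi\lambda^2)$, so $\mathbb E(1\wedge X^2)\le1\wedge(4\rho/\pi)$. Also

$$
P:=\mathbb P(X\ge v)=\tfrac2\pi\arctan(\rho/v)\ge\tfrac12\{1\wedge(\rho/v)\}.
$$

Thus $\mathbb E(1\wedge X^2)\le3vP$. Splitting according to whether $X\ge v$ gives

$$
\mathbb E\exp\Big\{\frac{1\wedge X^2}{12v}-\mathbb 1\{X\ge v\}\Big\}\le1+\frac{\mathbb E(1\wedge X^2)}{6v}-\frac P2\le1.
$$

Apply Markov's inequality to the resulting supermartingale. ∎

### S1.2 Small-ball Lemmas

We may assume that $\varepsilon_n\le c$, since otherwise Theorem 1 is trivial.

For $u\in S$ with $d_u\ge1$, put $\beta_u=\alpha_u/d_u\le1$. Consider the complete tree of depth $h$ that splits at midpoints and cycles through $J_u$. Let $f_{u,h}$ be the step function agreeing with $B_{0,u}$ at the centre of each leaf. Each coordinate in $J_u$ is halved at least $\lfloor h/d_u\rfloor$ times, so

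$$
\|B_{0,u}-f_{u,h}\|_\infty\le2K2^{-\beta_uh}. \tag{S2}
$$

Let $h_u$ be the least positive integer with $2^{h_u(1+2\beta_u)}\ge\Lambda n/w$, and put $e_u=2^{-\beta_uh_u}$. If $d_u=0$, use $J_u=\{1\}$, $h_u=1$, $e_u=n^{-1/2}$ and $f_{u,h}=B_{0,u}$. Then $2^{h_u}\le n$, $e_u\ge1/n$, and

$$
\sum_{u\in S}(w2^{h_u}+ne_u^2)+\Lambda n\sum_{u:\,d_u\ge1}e_u^2\lesssim n\varepsilon_n^2. \tag{S3}
$$

Let $\eta^*$ be the mean matrix with coefficient functions $f_{u,h_u}$ on $S$ and zero elsewhere. Define

$$
R=n\varepsilon_n^2+\|\eta^*-\eta_0\|^2,
$$

adding $q\log n$ under P1. Note that $R\ge\max(q,s_q,\log n)$. By A2, (S2) and (S3), the expectation of $\|\eta^*-\eta_0\|^2$ over the design is at most $Cn\varepsilon_n^2$.

**Lemma S3.** *Under each prior there is a set $\mathcal A$ on which $n\mathcal L\le CR$ and for which $\widetilde\Pi(\mathcal A)\ge n^{-q/2}e^{-CR}$.*

*Proof.* The *cost* of an event means minus its log probability, given the earlier choices. Since $\varepsilon_n\le c$, we may take $n$ large. We use $\mathbb P(\lambda>x)\le1/x$, and $\mathbb P(x\le\lambda\le2x)\ge1/(8x)$ for $x\ge1$.

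**Precision block.** Require $(nq)^3\tau_\Omega\in[1/2,1]$, at cost $C\log n$. Then $\mathbb P(|\omega_e|>1/(nq))\le(nq)^{-2}$, so all null off-diagonal entries have modulus at most $1/(nq)$ with probability at least $1/2$.

For each true edge, require $\tau_\Omega\lambda_e\in[1,2]$ and $|\omega_e-\omega_{0,e}|\le n^{-1/2}$, at cost $C\log n$. All diagonal entries lie within $n^{-1/2}$ of their true values with probability at least $(c/\sqrt n)^q$. On these events, $n\|\Omega-\Omega_0\|^2\le q+2s_q+1$.

**Inactive ensembles.** Require $N^3e^\zeta\tau_B\in[1/2,1]$, at cost at most $C\log N$. With probability at least $1/2$, every $u\notin S$ has $\tau_B\lambda_u\le1/N$. The total contribution of these ensembles to $\eta$ then has expected squared norm at most $pqnD^2/N^2\le D^2$. Its squared norm is at most $2D^2$ with probability at least $1/2$.

**Active scales.** For each $u\in S$, require $\tau_B\lambda_u/\sqrt M\in[1,2]$, at cost $C(\log N+\zeta)$. We next choose trees with target leaf values that sum to $f_{u,h_u}$, and tolerances $\varrho_{ut}$ with $\sum_t\varrho_{ut}^2\le2e_u^2$. We bound the cost of a leaf using the minimum of its density on its tolerance interval. Drop the index $u$.

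**Trees under P1 and P2.** Require the first tree to be the complete tree of depth $h$ above, with target $f_h$. Require the others to have one split and target zero. Take $\varrho_t=e_u/M$.

Every required split decision and cutpoint has probability at least $(nd)^{-C}$. Every stopping decision has probability at least $1/2$. The event $\theta\ge d$ has probability $2^{-1/2}$. On it, the Pólya urn representation gives each required variable conditional probability at least $1/(d+n)$. Each leaf costs at most $C\log n$. The total cost is at most $Cw2^h$.

**Trees under P3.** Selecting $J=J_u$ costs $C\log(2d)$. Suppose first that $d_u\ge1$. Put

$$
v_2=w,\qquad v_{t+1}=2^{v_t},\qquad g_1=0,\qquad g_t=2v_t\quad(t\ge2).
$$

The definition of $w_M(n)$ gives $g_{M+1}\ge\log_2n\ge h$. Let $t_*\le M$ be the last index with $g_t<h$.

For $t\le t_*$, require tree $t$ to be the complete tree of depth $h-g_t$, at cost $C2^{h-g_t}$. Its target is $f_{h-g_t}-f_{h-g_{t+1}}$ if $t<t_*$, and $f_{h-g_t}$ if $t=t_*$. The targets sum to $f_h$. By (S2), target $t$ is bounded by $4K\nu_t$, where

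$$
\nu_t=2^{-\beta(h-g_{t+1})_+},\qquad 1\le\nu_t/e_u\le2^{g_{t+1}}.
$$

Require $\psi_t\in[\nu_t/2,\nu_t]$, at cost at most $\log(2n)$, and take $\varrho_t=2^{-t}e_u$. Each leaf density is at least $c/\nu_t$ on its tolerance interval. A leaf therefore costs at most $C(t+g_{t+1})$. Since $v_t\ge t-1$, these trees and leaves together cost at most

$$
C2^h\Big\{1+2w+\sum_{t\ge2}4^{-v_t}\big(t+2\cdot2^{v_t}\big)\Big\}\le Cw2^h,
$$

uniformly in $M$.

Require each remaining tree to be a single leaf, with $\psi_t\ge1/2$, target zero and $\varrho_t=e_u/M$. These trees and all the $\psi_t$ cost at most $CM\log n=C\zeta$. If $d_u=0$, treat all $M$ trees in this last way, giving the first the target $B_{0,u}$.

**Combining the ensembles.** Given the structures and scales, the joint leaf density on the product of the tolerance intervals is at least $e^{-\text{leaf costs}}$ times the uniform density. Under the uniform law, the leaf errors are independent and centred. The active part of $\eta-\eta^*$ then has expected squared norm at most $2nD^2\sum_ue_u^2$. It is at most twice this bound with uniform probability at least $1/2$. Adding all costs and using (S3) completes the proof. ∎

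**Lemma S4.** *There is a constant $C_0$ such that, if $R\le cn$, every data event $\mathcal G$ and parameter set $\mathcal U$ satisfy*

$$
\big\{\mathbb E_0[\mathbb 1_{\mathcal G}\Pi(\mathcal U\mid\boldsymbol Y)]\big\}^2\le n^{q/2}e^{C_0R}\int_{\mathcal U}P_\Theta(\mathcal G)\,d\widetilde\Pi .
$$

*Proof.* Put $A=\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}$ and $v_i=\Omega_0^{1/2}(\eta_i-\eta_{0,i})$. If $\|A\|_{\rm op}\le1/2$, Gaussian integration for observation $i$ gives

$$
\log\int\frac{p_{0,i}^2}{p_{\Theta,i}}=-\tfrac12\log\det(I-A^2)+v_i^\top(I+A)(I-A)^{-1}v_i\le\|A\|^2+3\|v_i\|^2. \tag{S4}
$$

The left side dominates squared Hellinger distance, which also proves $H^2\lesssim1\wedge\mathcal L$.

Let $\bar p=\int p_\Theta\,d\widetilde\Pi$. Jensen's inequality, (S4) and Lemma S3 give

$$
\int \frac{p_0^2}{\bar p}\le\widetilde\Pi(\mathcal A)^{-1}\sup_{\mathcal A}\int\frac{p_0^2}{p_\Theta}\le n^{q/2}e^{C_0R}.
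$$

Now apply Cauchy–Schwarz, using $\int_{\mathcal G}\bar p\,\Pi(\mathcal U\mid\boldsymbol Y)=\int_{\mathcal U}P_\Theta(\mathcal G)\,d\widetilde\Pi$. ∎

### S1.3 Proof of Proposition 1

Take $c_1\le1/32$. Put $\boldsymbol E_0=\boldsymbol Y-\eta_0$, and let $P_m$ and $P_F$ be the orthogonal projections onto $V_m$ and $U_F$. Define $\mathcal G$ by three conditions:

- **(G1)** The singular values of $\boldsymbol E_0$ lie in $[\frac12\sqrt{n/b},\,2\sqrt{bn}]$.
- **(G2)** $\|P_m\boldsymbol E_0\|^2\le5b\{\ell(m)+R\}$ for all $m$.
- **(G3)** $\|P_F(\boldsymbol E_0^\top\boldsymbol E_0-n\Sigma_0)\|^2\le Cn\{\ell(F)+R\}$ for all $F$.

Under $\Theta_0$, use (F2) for (G1), and use (F1) with (5) for (G2). For (G3), take a $1/2$-net of the unit sphere of $U_F$ with at most $5^{\dim U_F}$ points. Apply Lemma S1 to each point at level $2\dim U_F+\ell(F)+R$. Union bounds and (5) give $P_{\Theta_0}(\mathcal G^c)\le Ce^{-R}$.

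Now fix $\Theta$ as in the statement and work under $P_\Theta$. Put $\boldsymbol E=\boldsymbol Y-\eta$, $\Delta=\eta-\eta_0$ and $\Delta_\Omega=\Omega-\Omega_0$.

**Large covariance.** Suppose $\|\Sigma\|_{\rm op}>b':=4e^3b$, and let $v$ be a unit top eigenvector. The density of $\boldsymbol E_0v$ is at most $(2\pi b')^{-n/2}$. The ball of radius $2\sqrt{bn}$ in $\mathbb R^n$ has volume at most $(8\pi eb)^{n/2}$. Hence (G1) has probability at most $e^{-n}$. We may therefore assume $\|\Sigma\|_{\rm op}\le b'$.

**Mean.** Let $m$ attain $\mathcal K(\eta)$. By (F1), $\|P_m\boldsymbol E\|^2\le Cy$ except with probability $e^{-y}$. Since $\eta_0\in V_m$,

$$
\|\Delta\|\le\operatorname{dist}(\eta,V_m)+\|P_m\boldsymbol E_0\|+\|P_m\boldsymbol E\|.
$$

By (G2), either $P_\Theta(\mathcal G)\le e^{-y}$ or $\|\Delta\|^2\le Cy$. Assume the latter.

**Small covariance.** For small $c_1$ we now have $\|\Delta\|<\frac14\sqrt{n/b}$. Suppose $\Sigma$ has a unit eigenvector $v$ with eigenvalue at most $1/(80b)$. By (F1), $\|\boldsymbol Ev\|\le\frac14\sqrt{n/b}$ except with probability $e^{-n}$. This contradicts (G1). We may therefore assume $\Sigma\succeq I/(80b)$.

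**Precision.** Let $F$ attain $\mathcal K(\Omega)$ and put $A=P_F\Delta_\Omega$. Since $\Omega_0\in U_F$, we have $n\|\Delta_\Omega-A\|^2\le\mathcal K(\Omega)$. Expand

$$
n(\Sigma_0-\Sigma)=(n\Sigma_0-\boldsymbol E_0^\top\boldsymbol E_0)+(\Delta^\top\boldsymbol E_0+\boldsymbol E^\top\Delta)+(\boldsymbol E^\top\boldsymbol E-n\Sigma).
$$

Take inner products with $A$. Use (G3) for the first term, (G1) and (F2) for the second, and Lemma S1 for the third. On $\mathcal G$, outside an event of probability $Ce^{-y}$,

$$
\langle A,\Sigma_0-\Sigma\rangle\le C\|\Delta_\Omega\|\sqrt{\{y+\mathcal K(\Omega)\}/n}.
$$

The identity $\Sigma_0-\Sigma=\Sigma\Delta_\Omega\Sigma_0$ gives

$$
\langle\Delta_\Omega,\Sigma_0-\Sigma\rangle\ge c\|\Delta_\Omega\|^2,\qquad\|\Sigma_0-\Sigma\|\le C\|\Delta_\Omega\|.
$$

Together these bounds yield $n\|\Delta_\Omega\|^2\le C\{y+\mathcal K(\Omega)\}$. For large $C_1$ this contradicts the assumed lower bound on $n\mathcal L$. Thus $P_\Theta(\mathcal G)\le Ce^{-y}$. ∎

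### S1.4 Prior tail bounds

**Lemma S5.** *Under P2 or P3, for $y\ge1$ and conditionally on any diagonal of $\Omega$,*

$$
\widetilde\Pi\{\mathcal K(\eta)+\mathcal K(\Omega)>Cy\}\le Ce^{-y}.
$$

*Proof.* Under P2, (S1) gives $\mathbb Ee^{\delta\ell(T)}\le(Ne^\zeta)^C$.

Under P3, given $J$, a tree has $k$ splits with probability at most $4^k(8|J|)^{-k}=(2|J|)^{-k}$. Since $(8|J|)^{1/6}\le(2|J|)^{1/2}$, the conditional expectation of $(8|J|)^{k/6}$ is at most $4$. Also $\mathbb E(2d)^{|J|}\le4d$. Hence

$$
\mathbb Ee^{\ell(T)/6}\le4pqd(4e)^M\le(Ne^\zeta)^C.
$$

In both cases, Jensen's inequality gives a constant $\vartheta>0$ with $\mathbb Ee^{\vartheta\ell(T)}\le Ne^\zeta$.

Let $m$ consist of the ensembles with $\tau_B\lambda_u>1/N$. Given $\tau_B$, each is included independently with probability at most $N^{-2}e^{-\zeta}$, and independently of its structure. Thus $\mathbb Ee^{\vartheta\ell(m)}\le(1+1/N)^{pq}\le e$.

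Given all structures and scales, the remaining part of $\eta$ is centred Gaussian with covariance trace at most $D^2$. Markov's inequality and (F1) now give the bound for $\mathcal K(\eta)$.

For $F=\{e:|\omega_e|>1/(nq)\}$, we have $n\operatorname{dist}^2(\Omega,U_F)\le1$. Since $q\le n/16$, also $\mathbb Ee^{\ell(F)}\le(1+e/n^2)^{q^2/2}\le e$. None of these bounds involves the diagonal. ∎

Under P1, the prior gives substantial mass to complex means. The next lemma shows that such means rarely produce data in $\mathcal G$. Put $\kappa=\log(epq)\log(nd)$.

**Lemma S6.** *Under P1, for $y\ge R$,*

$$
\int_{\{\mathcal K(\eta)>C\kappa y\}}P_\Theta(\mathcal G)\,d\widetilde\Pi\le Ce^{-y}.
$$

*Proof.* Condition on $\tau_B$ and on a value $\Omega\succ0$. Generate $\boldsymbol Y=\eta+\boldsymbol E$ from the prior and the model. By symmetry of the leaves we may write

$$
\eta=\sum_u\varsigma_uv_u,\qquad v_u=\lambda_uW_u .
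$$

Here $W_u$ is the contribution of ensemble $u$ with its local scale set to one. The Rademacher signs $\varsigma_u$, the scales $\lambda_u$, the pairs $(T_u,W_u)$ and $\boldsymbol E$ are all independent.

**Tree sizes.** By (S1),

$$
\mathbb E\,2^{\sum_u(k(T_u)-\log_2pq)_+}\le(1+C/(pq))^{pq}\le C.
$$

So, except with probability $Ce^{-y}$, every set of $k$ ensembles has total length at most $C_2\kappa(k+y)$, simultaneously for all $k$. Take $C_2\ge1$ and put $t^2=64bC_2\kappa$.

**Selection.** Start from the empty model and visit the ensembles in a fixed order. Let $\xi_u$ be the distance from $v_u$ to the subspace of the current model. Add $(u,T_u)$ to the model if $\xi_u\ge t$. Let $m$ be the final model and $k$ its number of ensembles. The procedure does not involve the signs.

Revealing $(T_u,W_u)$ before $\lambda_u$ lets us apply Lemma S2 to $\xi_u/t$. Except with probability $e^{-y}$,

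$$
\sum_{u\notin m}\xi_u^2\le12t^2(k+y). \tag{S5}
$$

**Few ensembles are selected on $\mathcal G$.** Let $u_1,\dots,u_k$ be the selected indices. Let $o_1,\dots,o_k\in V_m$ be their normalized residuals at the time of selection, which are orthonormal. Condition on everything except the selected signs.

The quantity $\langle o_i,\boldsymbol E_0\rangle$ equals $\varsigma_{u_i}\xi_{u_i}$ plus a function of $\varsigma_{u_{i+1}},\dots,\varsigma_{u_k}$. Reveal the signs in reverse order. Each event $|\langle o_i,\boldsymbol E_0\rangle|\ge t$ then has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, except with probability $e^{-k/8}$,

$$
\|P_m\boldsymbol E_0\|^2\ge kt^2/4=16bC_2\kappa k.
$$

If $k\ge8y$, condition (G2) and the tree-size bound make the left side at most $15bC_2\kappa k$. Thus $k<8y$ on $\mathcal G$, outside an event of probability $Ce^{-y}$.

**Compressing the remainder.** Let $Z$ be the matrix with columns $Z_u=(I-P_m)v_u$ for $u\notin m$, so that $(I-P_m)\eta=Z\varsigma$. By (S5), $\|Z\|^2\le108t^2y$ when $k<8y$.

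Put $k'=\lceil y\rceil$. Let $P'$ project onto the top $k'$ right singular vectors of $Z$, or onto all of them if there are fewer. Then $\|Z(I-P')\|_{\rm op}^2\le\|Z\|^2/k'$. Since $Z$ is independent of the signs, (F1) gives

$$
\|Z(I-P')\varsigma\|^2\le5\|Z\|^2,\qquad\|P'\varsigma\|^2\le5k',
$$

except with probability $2e^{-y}$.

By Cauchy–Schwarz and (F4), $ZP'\varsigma$ is within $\sqrt5\|Z\|$ of the span of at most $k'$ columns of $Z$. Add those ensembles to $m$ to obtain $m'$. Then $\operatorname{dist}^2(\eta,V_{m'})\le20\|Z\|^2$ and $\ell(m')\le11C_2\kappa y$. Hence $\mathcal K(\eta)\le C\kappa y$. ∎

### S1.5 Proof of Theorem 1

Let $\mathcal G$ be the event of Proposition 1, and let $A$ be a large constant.

**Priors P2 and P3.** Proposition 1 and Lemma S5 give constants $c_3,C_3$ such that, conditionally on any diagonal,

$$
\int_{\{n\mathcal L>C_3y\}}P_\Theta(\mathcal G)\,d\widetilde\Pi\le Ce^{-y},\qquad R\le y\le c_3n. \tag{S6}
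$$

Decrease $c_3$ so that $C_3c_3\le1/(4b^2)$. We remove the factor $n^{q/2}$ in Lemma S4 by a prior mass ratio argument, as in Ghosal et al. (2000).

Suppose $R/n$ is small enough for Lemma S4 and for $AR\le c_3n$. Put $y_j=2^jAR$, and let $j_*$ be the last index with $y_j\le c_3n$. For $j<j_*$, consider the shell $C_3y_j<n\mathcal L\le2C_3y_j$.

On this shell, the diagonal lies in a ball of radius $(2C_3y_j/n)^{1/2}\le1/(2b)$ around the true diagonal. Its prior density there is at most $C^q$. The ball therefore has prior mass at most

$$
\{Cy_j/(nq)\}^{q/2}\le n^{-q/2}e^{Cq+y_j/2}.
$$

By (S6), the integral of $P_\Theta(\mathcal G)$ over the shell is at most $Cn^{-q/2}e^{Cq-y_j/2}$. The region $n\mathcal L>C_3y_{j_*}$ satisfies the same bound directly from (S6), because $q\log n\le cn\le y_{j_*}$.

Sum over $j$ and apply Lemma S4. For large $A$,

$$
\mathbb E_0\Pi(n\mathcal L>C_3AR\mid\boldsymbol Y)\le Ce^{-R}+C\big(e^{CR-AR/2}\big)^{1/2}\le Ce^{-R}.
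$$

**Prior P1.** Put $\ell_0=\log(eq^2)\le2\kappa$. For each pair $e$ outside the true graph, put $X_e=(2n/\ell_0)^{1/2}|\omega_e|$. Taking $F$ to contain the true edges and those with $X_e\ge1$ gives

$$
\mathcal K(\Omega)\le\ell_0\Big\{s_q+\sum_e(1\wedge X_e^2)\Big\}.
$$

Apply Lemma S2 with $v=24C_1$, conditionally on $\tau_\Omega$ and the Gaussian factors of the $\omega_e$. Since $\#\{e:X_e\ge v\}\le n\mathcal L/(\ell_0v^2)$, except with probability $e^{-y}$ we have

$$
\mathcal K(\Omega)\le\frac{n\mathcal L}{2C_1}+C\kappa y,\qquad y\ge R.
$$

Combine this with Lemma S6 and Proposition 1, the latter at level $C\kappa y$. For $R\le y\le cn/\kappa$ and a large $C_4$,

$$
\int_{\{n\mathcal L>C_4\kappa y\}}P_\Theta(\mathcal G)\,d\widetilde\Pi\le Ce^{-y}.
$$

Under P1, $n^{q/2}\le e^R$. If $\kappa R/n$ is small, taking $y=AR$ in Lemma S4 gives $\mathbb E_0\Pi(n\mathcal L>C_4A\kappa R\mid\boldsymbol Y)\le Ce^{-R}$.

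**Conclusion.** Set $\kappa=1$ under P2 and P3. Since $e^{-R}\le1/n$, we obtain

$$
\mathbb E_0\int(1\wedge\mathcal L)\,d\Pi(\Theta\mid\boldsymbol Y)\le C\kappa R/n
$$

whenever $\kappa R/n$ is small. Otherwise this inequality is trivial. Averaging over the design proves the first claim. For a deterministic design, $\kappa R\le Cn\bar\varepsilon_n^2$, and the tail bounds above prove the second. ∎

### S1.6 Proof of Theorem 2

Put $l_*=(w/n)^{1/(2\alpha+1)}$ and $\varepsilon=l_*^\alpha$, so that $n\varepsilon^2=w/l_*$. Let $\mu_n$ be the empirical measure of the $x_i$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$.

Uniformly over the Hölder ball, $R\le Cn\varepsilon^2$. Fix a large constant $A\ge2$ and put $y=An\varepsilon^2$. By Lemma S4, with $\mathcal G$ the whole sample space, it suffices to find $B_0$ and $c_*\in(0,1]$ with

$$
\Pi(\|B-B_0\|_n^2\le c_*\varepsilon^2)\le e^{-y/4}. \tag{S7}
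$$

This reduction to a small-ball upper bound follows Castillo (2008).

**Hard functions.** Let $l_0=0$, and take at most $M+1$ dyadic lengths $l_1<l_2<\dots\le1$, with $nl_1\to\infty$. Define

$$
B_0(x)=K\sum_i3^{-i}l_i^\alpha\operatorname{dist}(x/l_i,2\mathbb Z).
$$

This function satisfies A1.

Let $G$ be a set of design points with $\mu_n(G)\ge\rho:=1/(2M+2)$, and fix $i$. On each set $G\cap I$, where $I$ is a dyadic interval of length $l_i$, let $\varphi$ equal $B_0$ minus its average over $G\cap I$. Put $\varphi=0$ off $G$. If the ratios of successive lengths exceed a large constant, then

$$
\langle B_0,\varphi\rangle_n=\|\varphi\|_n^2\ge cl_i^{2\alpha}, \tag{S8}
$$

with $c$ depending only on $K$ and $M$.

To prove this, note that the terms with index at least $i$ sum to a linear function on $I$. Its slope has modulus at least $K3^{-i}l_i^{\alpha-1}/2$. The other terms total at most $Kl_{i-1}^\alpha$. The intervals with $\mu_n(G\cap I)\ge\rho l_i/2$ carry mass at least $\rho/2$ of $G$. On each such $G\cap I$, the variance of $x$ is at least $cl_i^2$, since $k$ distinct design points have variance at least $(k^2-1)/(12n^2)$. The triangle inequality gives (S8).

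**Priors P1 and P2.** By (S1), $\Pi(k(T)\ge k)\le k^{-k}e^{Ck}$. Since $y\ge n^{1/3}$, this is at most $e^{-y}$ for $k=\lceil4y/\log n\rceil\asymp A/l_*$ and large $n$.

Use a single dyadic length $l_1\in[1/(4k),1/(2k)]$. A function with fewer than $k$ splits is constant on at least half of the dyadic intervals of that length. Taking $G$ to be their design points in (S8) proves (S7).

**Prior P3: choice of lengths.** Let $C_5$ be large in terms of $A,M,\alpha,K$. Choose dyadic lengths $l_i=a_il_*$, for $1\le i\le M+1$, with

$$
\frac1{32C_5}\le a_1\le\frac1{16C_5},\qquad C_5e^{C_5wa_i}\le a_{i+1}\le2C_5e^{C_5wa_i}.
$$

Successive ratios are at least $C_5$.

We must check that $l_{M+1}\le1$. Put $t_0=w-1$ and $t_i=2^{t_{i-1}}$. As $M$ is fixed, $w\to\infty$, and minimality of $w$ gives $t_M<n$. We have $C_5wa_1\le t_0/8$. If $C_5wa_i\le t_{i-1}/8$, then for large $w$,

$$
C_5wa_{i+1}\le2C_5^2we^{t_{i-1}/8}\le t_i^{1/4}\le t_i/8.
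$$

Hence $a_{M+1}\le n^{1/4}$, and $l_{M+1}\le n^{1/4}(w/n)^{1/3}\le1$ for large $n$.

**Prior P3: the small-ball bound.** Condition on all trees and scales, and let $\sigma_t^2$ be the leaf variance in tree $t$. Then $B$ is Gaussian in $L^2(\mu_n)$, with covariance $\Gamma=\sum_t\Gamma_t$. The nonzero eigenvalues of $\Gamma_t$ are the numbers $\sigma_t^2\mu_n(I)$, where $I$ ranges over its leaves that contain design points. Markov's inequality and Gaussian integration give

$$
\mathbb P(\|B-B_0\|_n\le\varepsilon)\le\exp\Big\{\frac{n\varepsilon^2}2-\frac12\log\det(\mathrm{Id}+n\Gamma)-\frac n2\langle B_0,(\mathrm{Id}+n\Gamma)^{-1}B_0\rangle_n\Big\}. \tag{S9}
$$

If the log determinant exceeds $y$, the right side is at most $e^{-y/4}$. Otherwise, every tree satisfies $\sum_I\log\{1+n\sigma_t^2\mu_n(I)\}\le y$. Call a leaf *heavy* if

$$
\log\{1+n\sigma_t^2\mu_n(I)\}>4My\,\mu_n(I).
$$

The heavy leaves of all trees together cover mass at most $1/4$.

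Each design point belongs to $M$ leaves, and there are $M+1$ ranges $[l_{i-1},l_i)$. For each point, one range therefore contains none of its leaf lengths. Hence there are an index $i$ and a set $G$ with $\mu_n(G)\ge\rho$ such that every leaf meeting $G$ is not heavy and has length outside $[l_{i-1},l_i)$. Take $\varphi$ as in (S8). Leaves are dyadic intervals, so those of length at least $l_i$ are orthogonal to $\varphi$.

If $i=1$, then $\langle B,\varphi\rangle_n=0$. Thus $\|B-B_0\|_n^2\ge cl_1^{2\alpha}$, and the event in (S7) is empty for small $c_*$.

If $i>1$, every other leaf meeting $G$ has $1+n\sigma_t^2\mu_n(I)\le e^{4Myl_{i-1}}$. Since $yl_{i-1}=Awa_{i-1}$,

$$
\langle\varphi,(\mathrm{Id}+n\Gamma)\varphi\rangle_n\le Me^{4MAwa_{i-1}}\|\varphi\|_n^2.
$$

Cauchy–Schwarz, (S8) and the choice of $C_5$ now give

$$
n\langle B_0,(\mathrm{Id}+n\Gamma)^{-1}B_0\rangle_n\ge\frac cM\,n\varepsilon^2a_i^{2\alpha}e^{-4MAwa_{i-1}}\ge y.
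$$

So (S9) is again at most $e^{-y/4}$. Averaging over the trees and scales proves (S7). ∎

### S1.7 Proof of Theorem 3

We use the Gilbert–Varshamov bound and Fano's inequality (Tsybakov, 2009, Chapter 2). For an alphabet of size $Q\ge2$, there are at least $e^{cW\log Q}$ words of length $W$ at pairwise Hamming distance at least $W/8$.

It suffices to treat the largest of the four terms in $(\varepsilon_n^*)^2$. The smoothing term is at least $S_Bn^{-2/3}$. Thus $\log p\ge n^{1/3}$ if the covariate term is largest, and $q\to\infty$ if a precision term is largest. In each case below, $W\log Q/n$ has the order of the term considered. Let $a>0$ be a small constant and put $\rho=a^2W\log Q/n$.

1. **Smoothing.** Fix the active positions and modifiers. Divide $[0,1]^{d_u}$ into $m_u^{d_u}$ equal cubes, where $m_u=\lceil n^{1/(2\alpha_u+d_u)}\rceil$. On each cube, let $B_u$ be $\pm a(m_u^{d_u}/n)^{1/2}m_u$ times the sup-norm distance to its boundary. For small $a$, A1 holds. The signs form a word with $Q=2$ and $W=\sum_um_u^{d_u}$.
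2. **Covariates.** Take $Q=\lfloor\sqrt p\rfloor$ and $W=S_B$. For outcome $r$, form $s_r$ disjoint blocks of $Q$ covariates, which is possible since $s_r\le n\le\sqrt p$. Give one covariate in each block the constant coefficient $a\sqrt{\log Q/n}$.
3. **Diagonal.** Take $Q=2$, $W=q$ and $\Omega=I+an^{-1/2}\operatorname{diag}(\pm1)$.
4. **Edges.** Take $W=s_q$ and $Q=\lfloor q(q-1)/(2s_q)\rfloor$, which is at least $q^{c_0/2}$ for large $q$. Form $s_q$ disjoint blocks of $Q$ pairs. Starting from $I$, give one pair in each block the value $a\sqrt{\log Q/n}$.

Take $\Omega=I$ in cases 1 and 2, and $\boldsymbol B=0$ in cases 3 and 4. The constants below do not depend on $a$.

In cases 3 and 4, $\|\Omega-I\|^2\le C\rho\to0$, so A3 holds. Distinct codewords have $\|\Omega-\Omega'\|^2\ge c\rho$. The Hellinger affinity is $\prod_k\{2\sqrt{\nu_k}/(1+\nu_k)\}^{1/2}$, where the $\nu_k$ are the eigenvalues of $\Omega^{-1}\Omega'$. Expanding at $\nu_k=1$ gives $H^2\ge c\rho$. The Kullback–Leibler divergence of each sample law from that of $(0,I)$ is at most $Cn\rho$.

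In cases 1 and 2, $\|\boldsymbol B(\boldsymbol x)\|^2\le C\rho$ for all $\boldsymbol x$, and distinct codewords have $\int\|\boldsymbol B-\boldsymbol B'\|^2\ge c\rho$. Their mean differences $\Delta_i=(\boldsymbol B-\boldsymbol B')(\boldsymbol x_i)^\top\boldsymbol z_i$ therefore satisfy

$$
\mathbb E\|\Delta_i\|^2\ge c\rho,\qquad\mathbb E\|\Delta_i\|^4\le C\rho^2.
$$

The Paley–Zygmund and Hoeffding inequalities give $H^2\ge c\rho$ except with design probability $e^{-cn}$. There are only $e^{o(n)}$ pairs, so all are separated with probability tending to one. By Markov's inequality, the average divergence from $(0,I)$ is at most $Cn\rho$ with design probability at least $3/4$.

In every case, with design probability at least $1/2$, the codewords are separated by $c\rho$ in $H^2$ and have average divergence at most $Ca^2W\log Q$. For small $a$, Fano's inequality applied given the design bounds the average risk below by $c\rho$. Integrating over the design proves the theorem. ∎

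### S1.8 Proof of Corollary 1

Here $w=1$ and $\zeta\lesssim\log^2n$. Each smoothing term is at least $n^{-2/3}$, so

$$
(S_B+1)(\log N+\zeta)\lesssim S_B\log p+S_B\log^2n\lesssim n(\varepsilon_n^*)^2.
$$

If $q\ge n^{1/7}$, then $s_q\log n\le7s_q\log q$. Otherwise $s_q\log n\le n^{2/7}\log n\lesssim n^{1/3}$. Thus $\varepsilon_n\lesssim\varepsilon_n^*$ whenever $\Lambda=O(1)$, and Theorem 1 gives the upper bound. The design of Theorem 3 has $\Lambda=1$.

A minimizer of the posterior expected squared Hellinger loss, up to $1/n$, has risk at most a constant times the posterior risk plus $C/n$, by the triangle inequality. Theorem 3 then gives both equivalences. ∎
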